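\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}

\title{Necessary and Sufficient Conditions for Exact Recovery\\ of Image Manifolds by Wassmap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
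Wassmap embeds images in Euclidean space by applying multidimensional scaling to their $p$--Wasserstein distances. Hamm, Henscheid, and Kang proved that it is exact on translation and dilation manifolds, and later work added further sufficient conditions. We give conditions that are also necessary. For $p=2$ and arbitrary measures, we characterize exact recovery whenever some parameter lies in the interior of the convex hull of the parameter set. For every $p\in(1,\infty)$, we classify the recoverable manifolds with open parameter set that consist of affine images of a density of finite variance. In every dimension, we determine by one explicit inequality all measures whose rotated copies admit a pairwise optimal joint coupling. This produces smooth images from which Wassmap recovers the rotation matrices themselves. Finally, we exhibit rotation manifolds on which Wassmap is exact although linearized optimal transport is inexact for every reference measure.
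\end{abstract}

\section{Introduction}

A collection of images is often governed by a few parameters, such as the position, size, and orientation of an object, and manifold learning seeks to read these off from the data. The Wassmap algorithm of Hamm, Henscheid, and Kang \cite{HHK} regards each image as an element of the Wasserstein space $\W_p(\R^m)$ of probability measures with finite $p$-th moment. It applies classical multidimensional scaling (MDS) to the matrix of squared distances $W_p^2$. As in the theory of \cite{HHK}, we omit the optional graph geodesic step.

\subsection{Challenges in exact recovery}

Call a family $\{\mu_\theta\}_{\theta\in\Theta}\subset\W_p(\R^m)$, with $\Theta\subset\R^d$, \emph{recoverable} if
\begin{equation}\label{EQN:Iso}
W_p(\mu_\theta,\mu_{\theta'})=|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
By \cite{YH}, this is the condition under which Wassmap returns every finite sample of parameters up to rigid transformation. Here $\theta$ is the coordinate returned by the algorithm, so any change of the physical parameters, linear or not, is absorbed into it.

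The recovery theorems of \cite{HHK} establish \eqref{EQN:Iso} for translations and for isotropic dilations when $1<p<\infty$, and for coordinate dilations when $p=2$. That paper leaves open anisotropic dilations for $p\ne2$, compositions of these operations, rotations, and general families of diffeomorphisms. The obstacle to a converse is that the maps which generate the data need not be the optimal ones. Knowing that a shear or a rotation is not an optimal map does not tell us whether the distances it produces are Euclidean.

\subsection{Main results}

Call a family in $\W_2(\R^m)$ \emph{compatible} if its members are the laws of random vectors $X_\theta$ on one probability space with $\|X_\theta-X_{\theta'}\|_{L^2}=W_2(\mu_\theta,\mu_{\theta'})$ for all pairs. In outline, we prove the following.

\begin{itemize}
\item Let $p=2$, and suppose some parameter is interior to $\conv\Theta$. A family is recoverable if and only if it is generated by pairwise optimal Lipschitz maps that depend affinely on $\theta$ (Theorem~\ref{THM:General}). The measures are arbitrary and $\Theta$ may be finite. For a generator of full support, the maps are exactly the gradients of convex potentials with bounded, commuting Hessians (Theorem~\ref{THM:Explicit}).

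\item Let $1<p<\infty$, let $\Theta$ be open, and let the data be affine images of a density of finite variance. For $p=2$, every recoverable manifold is generated by translations and by dilations along one orthonormal frame. For $p\neq2$, it is generated by translations and isotropic dilations within one subspace. Together with a normalization, these conditions are also sufficient (Theorem~\ref{THM:Affine}).

\item The rotated copies of a measure on $\R^m$, $m\geq2$, are compatible if and only if it is a mixture of uniform measures on spheres of radius $r$ and center $c(r)$, where
\[
|c(r)-c(s)|\le\sqrt{2(r^2+s^2)}-r-s .
\]
In that case Wassmap recovers an explicit linear image of $\SO(m)$ (Theorem~\ref{THM:Rotation}).

\item The rotated copies of a Poisson kernel with pole near the origin form an exact round circle in $\W_2(\R^2)$, but are not compatible (Theorem~\ref{THM:Poisson}). Thus the interior point in the first result cannot be dispensed with.
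\end{itemize}

Section~\ref{SEC:Basics} collects the tools we need, and Section~\ref{SEC:Theory} proves the three characterizations. Section~\ref{SEC:Discrete} passes to discrete images, Section~\ref{SEC:Examples} gives examples, and Section~\ref{SEC:Conclusion} states what remains open.

\subsection{Prior art}

Boissard, Le Gouic, and Loubes \cite{BLL} and Panaretos and Zemel \cite[Section 2.3.2]{PZ} study compatible families, and the latter relate them to commuting Jacobians. Jiang, Chewi, and Pooladian \cite[Theorem 3.11]{JCP} show that the cone spanned by finitely many compatible maps is isometric to a Euclidean cone. This is the most general sufficient condition for \eqref{EQN:Iso} that we know; see also \cite{ALR,MC}. These works start from the maps, whereas we start from the distances. Approximation guarantees for embeddings, which we do not address, are in \cite{CHKM,HMST}.

Otto's formal curvature formula \cite{Otto} already links flatness to commuting Hessians. Our proof of Theorem~\ref{THM:General} works out, at the level of couplings, the equality case of the Lang--Schroeder--Sturm inequality \cite{LS,Sturm}. Yokota \cite{Yokota} studied that equality case in Alexandrov spaces. Lenze \cite{Lenze} identifies the directions of two-sided geodesics with Otto's tangent space, and Wang, Zhang, and Zhou \cite{WZZ} characterize when the least-energy velocities of a smooth two-parameter family can be realized by the same particles.

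Brizzi and Portinale \cite[Theorem 5.1]{BP} treat the optimality of a single affine map for $p\ne2$. Lemma~\ref{LEM:AffineMaps} overlaps with their result, and we claim no novelty for it. The new step in Theorem~\ref{THM:Affine} is to prove that the optimal maps must be affine in the first place.

Negrini and Nurbekyan \cite{NN} show by example that rotation manifolds need not be round circles, either for $W_2$ or for linearized optimal transport (LOT). Hamm and Korzeniowski \cite{HK} bound the distances between rotated copies, and Abedi \cite{Abedi} gives an example in which rotation destroys compatibility. We know of no earlier classification in this setting.

\section{Basics of Optimal Plans and Geodesics}\label{SEC:Basics}

Throughout, $1<p<\infty$. A pair of random vectors is \emph{optimal} if its joint law is an optimal plan. A set $\Gamma\subset\R^m\times\R^m$ is \emph{$p$--cyclically monotone} if
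\begin{equation}\label{EQN:CM}
\sum_k|y_k-x_k|^p\le\sum_k|y_{k+1}-x_k|^p
\end{equation}
for every finite cycle of points $(x_k,y_k)\in\Gamma$. When $p=2$ we drop the prefix. The condition is then equivalent to $\sum_k\ip{y_k}{x_{k+1}-x_k}\le0$ for every cycle. We use the following standard facts; see \cite[Theorem 5.10]{Villani}, \cite{Rock}, and \cite[Theorem 7.2.2]{AGS}, respectively.

\begin{theorem}\label{THM:Standard}
\begin{enumerate}
\item[(i)] A plan between elements of $\W_p(\R^m)$ is optimal if and only if its support is $p$--cyclically monotone.
\item[(ii)] A set $\Gamma$ is cyclically monotone if and only if it lies in the subdifferential of a convex function. Equivalently, some $\phi:\Gamma\to\R$ satisfies $\phi(x',y')\ge\phi(x,y)+\ip{y}{x'-x}$ on $\Gamma\times\Gamma$.
\item[(iii)] Every constant speed geodesic $(\mu_t)_{a\le t\le b}$ in $\W_p(\R^m)$ consists of the laws of the linear interpolants $X_t$ of an optimal pair $(X_a,X_b)$. All pairs $(X_s,X_t)$ are optimal.
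\end{enumerate}
\end{theorem}

Part (ii), applied to $\xi\mapsto A^TB\xi$, gives the following for square matrices $A,B$:
\begin{equation}\label{EQN:Linear}
\{(A\xi,B\xi):\xi\in\R^m\}\text{ cyclically monotone}\ \Longrightarrow\ A^TB\text{ symmetric and }A^TB\succeq0.
\end{equation}
The next lemma is also essentially known (compare \cite[Chapter 8]{Villani} and \cite[Section 6.2]{AGS}). We prove the form that we need.

\begin{lemma}\label{LEM:Velocity}
\begin{enumerate}
\item[(a)] If $(\mu_t)_{|t|\le\eps}$ is a constant speed geodesic in $\W_p(\R^m)$, then there is a Lipschitz $v:\R^m\to\R^m$ such that $\id+tv$ is an optimal map from $\mu_0$ to $\mu_t$ for $|t|\le\eps$.
\item[(b)] Let $\id+v$ be a Lipschitz optimal map from an absolutely continuous $\mu\in\W_p(\R^m)$. Then, $\mu$--a.e., the matrix $(|v|^2I+(p-2)vv^T)Dv$ is symmetric and the eigenvalues of $I+Dv$ are real and nonnegative.
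\end{enumerate}
\end{lemma}

\begin{proof}
Put $h(\xi)=|\xi|^p$, so that $\nabla^2h(\xi)=p|\xi|^{p-4}(|\xi|^2I+(p-2)\xi\xi^T)$ for $\xi\ne0$.

(a) Take the plan from $\mu_{-\eps}$ to $\mu_\eps$ given by Theorem~\ref{THM:Standard}(iii), and write the points of its support as $(y,z)=(x-w,x+w)$. Let $\Delta$ denote the difference between two such points. If $\Delta y=0$ or $\Delta z=0$, then $|\Delta w|=|\Delta x|$. Otherwise, \eqref{EQN:CM} for these two points reads $\ip{H\Delta z}{\Delta y}\ge0$, where
\[
H=\int_0^1\!\!\int_0^1\nabla^2h(z-y+s\Delta z-t\Delta y)\,dt\,ds .
\]
The integral converges because $p-2>-1$. The matrix $H$ is positive definite with condition number at most $\kappa=\max\{p-1,(p-1)^{-1}\}$. The inequality says that $\ip{H\Delta w}{\Delta w}\le\ip{H\Delta x}{\Delta x}$, so $|\Delta w|\le\sqrt\kappa\,|\Delta x|$. Hence $w/\eps$ is a Lipschitz function of $x$, and any Lipschitz extension of it serves as $v$.

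(b) We have $Dv=0$ a.e.\ on $\{v=0\}$. It therefore suffices to consider a Lebesgue density point $x$ of $\supp\mu$ at which $v$ is differentiable and nonzero. Given a cycle of vectors $\xi_k$, choose $x_k=x+\delta\xi_k+o(\delta)$ in $\supp\mu$. Expand both sides of \eqref{EQN:CM}, with $y_k=x_k+v(x_k)$, about $v(x)$. The terms of order zero and one cancel exactly. With $H=\nabla^2h(v(x))$ and $M=I+Dv(x)$, the terms of order $\delta^2$ show that $\{(H^{1/2}\xi,H^{1/2}M\xi)\}$ is cyclically monotone. By \eqref{EQN:Linear}, $HM$ is symmetric positive semidefinite. Both claims follow since $H\succ0$.
\end{proof}

\section{Functional Wassmap: Characterizations of Exact Recovery}\label{SEC:Theory}

\subsection{General manifolds}

In this subsection $p=2$. Given a closed set $K\subset\R^m$ and fields $v_1,\dots,v_d:K\to\R^m$, write $T_\theta=\id+\sum_i\theta_iv_i$ and consider the condition
\begin{equation}\label{EQN:M}\tag{M}
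\{(T_\theta x,T_{\theta'}x):x\in K\}\text{ is cyclically monotone for all }\theta,\theta'\in\Theta.
\end{equation}
The cycle inequalities are affine in each of $\theta$ and $\theta'$, so \eqref{EQN:M} passes from $\Theta$ to $\conv\Theta$.

\begin{theorem}\label{THM:General}
Let $\Theta\subset\R^d$ contain $0$, and suppose that $0$ is interior to $\conv\Theta$. A family $\{\mu_\theta\}_{\theta\in\Theta}\subset\W_2(\R^m)$ is recoverable if and only if there are Lipschitz fields $v_1,\dots,v_d$ on $K=\supp\mu_0$, orthonormal in $L^2(\mu_0)$, such that $\mu_\theta=T_{\theta\#}\mu_0$ for all $\theta\in\Theta$ and \eqref{EQN:M} holds. The fields are then unique, and the family is compatible.
\end{theorem}

We derive this from a one-sided statement, which will be used again for rotations.

\begin{lemma}\label{LEM:Center}
Let $0$ be interior to $\conv\Theta$, and let $\nu,\mu_\theta\in\W_2(\R^m)$ satisfy
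\[
W_2(\nu,\mu_\theta)\le|\theta|,\qquad W_2(\mu_\theta,\mu_{\theta'})\ge|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).
\]
Then there are Lipschitz fields $v_i$ on $K=\supp\nu$, orthonormal in $L^2(\nu)$ and satisfying \eqref{EQN:M}, such that $T_\theta$ induces the only optimal plan from $\nu$ to $\mu_\theta$.
\end{lemma}

\begin{proof}
Choose a finite $F\subset\Theta$ with $0$ interior to $\conv F$. Let $\theta^1,\dots,\theta^n$ be any list in $\Theta$ that includes $F$, with repetitions allowed. There are weights $\lambda_j>0$ with $\sum\lambda_j=1$ and $\sum\lambda_j\theta^j=0$. Choose any optimal plans from $\nu$ to the $\mu_{\theta^j}$. Realize them as $(X,X+V_j)$, with the $V_j$ conditionally independent given $X$. Expanding the squares gives
\[
\frac12\sum_{j,k}\lambda_j\lambda_k\big(\|V_j-V_k\|^2-|\theta^j-\theta^k|^2\big)
+\sum_j\lambda_j\big(|\theta^j|^2-\|V_j\|^2\big)+\Big\|\sum_j\lambda_jV_j\Big\|^2=0,
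\]
where the norms are those of $L^2$. Every term is nonnegative by hypothesis, so every term vanishes.

List a parameter $\theta$ twice, with possibly different plans. The two displacements are then almost surely equal and conditionally independent given $X$. Thus the optimal plan from $\nu$ to $\mu_\theta$ is unique and is induced by a map $\id+v_\theta$. Moreover, $\ip{v_\theta}{v_{\theta'}}_{L^2(\nu)}=\ip{\theta}{\theta'}$. Since $\Theta$ spans $\R^d$, it follows that $v_\theta=\sum_i\theta_iv_i$ with orthonormal $v_i$. The pair $(T_\theta X,T_{\theta'}X)$ has cost $|\theta-\theta'|^2$, so it is optimal.

On a subset of $K$ of full measure, the cycle inequalities therefore hold for all $\theta,\theta'\in F$, and hence for all $\theta,\theta'\in\conv F$. Cycles of length two with $\theta=-\theta'=\eps e_i$ give $\eps|v_i(x)-v_i(x')|\le|x-x'|$ on that subset. So $v_i$ has a Lipschitz representative on $K$. Condition \eqref{EQN:M} follows from continuity and Theorem~\ref{THM:Standard}(i).
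\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:General}]
Necessity and uniqueness follow from Lemma~\ref{LEM:Center} with $\nu=\mu_0$. Conversely, under \eqref{EQN:M} each plan $(T_\theta,T_{\theta'})_\#\mu_0$ is optimal, and its cost is $|\theta-\theta'|^2$ by orthonormality.
\end{proof}

For well connected supports, \eqref{EQN:M} takes an explicit form. A set is \emph{$L$--quasiconvex} if any two of its points $x,y$ are joined within it by a path of length at most $L|x-y|$. Such a set may have holes.

\begin{theorem}\label{THM:Explicit}
Let $\Theta$ be as in Theorem~\ref{THM:General}, and let $\sum_i\theta_iv_i$ be $\Lambda|\theta|$--Lipschitz on $K$ for all $\theta\in\R^d$.
\begin{enumerate}
\item[(a)] If $K=\R^m$, then \eqref{EQN:M} holds if and only if $v_i=\nabla\psi_i$, the Hessians $\nabla^2\psi_i$ commute a.e., and $I+\sum_i\theta_i\nabla^2\psi_i\succeq0$ a.e.\ for each $\theta\in\Theta$.
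\item[(b)] Put $v_0=\id$. Condition \eqref{EQN:M} implies that $\oint_\gamma\ip{v_i}{dv_j}=0$ for $0\le i,j\le d$ and all closed rectifiable curves $\gamma$ in $K$. The converse holds if $K$ is $L$--quasiconvex, $L\geq1$, and $3L^2\Lambda|\theta|\le1$ on $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Linearize \eqref{EQN:M} at a point where all $v_i$ are differentiable. By \eqref{EQN:Linear}, $(DT_\theta)^TDT_{\theta'}$ is symmetric positive semidefinite. The choice $\theta=0$ shows that the $Dv_i$ are symmetric a.e., so the $v_i$ are gradients, and that $DT_{\theta'}\succeq0$. General $\theta,\theta'$ then show that the $Dv_i$ commute.

Conversely, let $0<s<1$. The map $T_{s\theta}$ is the Lipschitz gradient of a strongly convex function, hence a bi-Lipschitz bijection of $\R^m$. The derivative of the Lipschitz map $T_{s\theta'}\circ T_{s\theta}^{-1}$ is a.e.\ a product of commuting positive semidefinite matrices. So this map is the gradient of a convex function. Now let $s\to1$ in the cycle inequalities.

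(b) Under \eqref{EQN:M}, the Riemann sums of $\oint_\gamma\ip{T_{\theta'}}{dT_\theta}$ are nonpositive for both orientations of $\gamma$. The integral thus vanishes for all $\theta,\theta'$ near $0$, and so do its coefficients.

For the converse, put $\eps=1/(3L^2)$. Join $x$ to $y$ in $K$ by a unit speed path $z$ of length $\ell\le L|x-y|$. Then
\[
\int_0^\ell\Big\langle T_{\theta'}z(s)-T_{\theta'}x,\frac{d}{ds}T_\theta z(s)\Big\rangle\,ds\ge\frac{|x-y|^2}2-(2\eps+\eps^2)\frac{\ell^2}2\ge0 .
\]
That is, $\ip{T_{\theta'}x}{T_\theta y-T_\theta x}\le\int_z\ip{T_{\theta'}}{dT_\theta}$. Around a cycle of points, the right-hand sides sum to zero.
\end{proof}

\subsection{Affine manifolds}

We now allow any $p$ and any combination of translations, dilations, rotations, and shears. Nothing is assumed about how the affine maps depend on the parameter.

\begin{theorem}\label{THM:Affine}
Let $1<p<\infty$, let $\mu_0\in\W_p(\R^m)\cap\W_2(\R^m)$ be absolutely continuous, and let $\Theta\subset\R^d$ be an open set containing $0$. Suppose each $\mu_\theta$ is the image of $\mu_0$ under some invertible affine map. The family is recoverable if and only if
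\[
\mu_\theta=(\id+v_\theta)_\#\mu_0,\qquad v_\theta(x)=B_\theta x+b_\theta\qquad(\theta\in\Theta),
\]
where $v_\theta$ is linear in $\theta\in\R^d$, $\|v_\theta\|_{L^p(\mu_0)}=|\theta|$, $I+B_\theta\succ0$ on $\Theta$, and the following holds.
\begin{enumerate}
\item[(a)] If $p=2$, all $B_\theta$ are diagonal in one orthonormal basis.
\item[(b)] If $p\ne2$, then $B_\theta=\lambda(\theta)P$ and $b_\theta\in\ran P$, for one orthogonal projection $P$ and one linear functional $\lambda$.
\end{enumerate}
\end{theorem}

The main step is to show that the optimal maps are affine. We compute the change of volume along a geodesic in two ways: from the Jacobian equation, as in McCann's treatment of entropy \cite{McCann}, and from the covariance. The comparison forces a sum of squares to have only real roots.

\begin{lemma}\label{LEM:Roots}
Let $\mu\in\W_2(\R^m)$ be absolutely continuous. Let $v:\R^m\to\R^m$ be Lipschitz, and let $Dv$ have real eigenvalues $\mu$--a.e. If $(\id+tv)_\#\mu$ is an invertible affine image of $\mu$ for all small $|t|$, then $v$ agrees $\mu$--a.e.\ with an affine map.
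\end{lemma}

\begin{proof}
Let $f$ be the density of $\mu$. Write $(\id+tv)_\#\mu=A_{t\#}\mu$ with $A_t$ affine, and let $\Sigma_t$ be the covariance of this measure. For small $|t|$, the map $Y_t=A_t^{-1}\circ(\id+tv)$ is bi-Lipschitz and preserves $\mu$. The change of variables formula gives, $\mu$--a.e.,
\[
\log f\circ Y_t-\log f=\log|\det DA_t|-\log\det(I+tDv).
\]
Let $\ell_n$ be $\log f$ truncated at $\pm n$. Then $\ell_n\circ Y_t-\ell_n$ has integral zero. It is dominated by the absolute value of the right-hand side, which is bounded. So the right-hand side has integral zero as well. Since $\det\Sigma_t=(\det DA_t)^2\det\Sigma_0$ and $\Sigma_0\succ0$, we obtain
\begin{equation}\label{EQN:Volume}
\log\frac{\det\Sigma_t}{\det\Sigma_0}=2\int\log\det(I+tDv)\,d\mu=2\int\log(1+ts)\,d\sigma(s).
\end{equation}
Here $\sigma$ is the $\mu$--average of the eigenvalue counting measure of $Dv$. It has mass $m$ and is supported in a compact interval $J\subset\R$.

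Let $X\sim\mu$. By least squares, write $v(X)=BX+b+Z$, with $Z$ centered and uncorrelated with $X$. If $Q$ is the covariance of $Z$, then $\Sigma_t=(I+tB)\Sigma_0(I+tB)^T+t^2Q$. Put $\tilde B=\Sigma_0^{-1/2}B\Sigma_0^{1/2}$, $N=(\Sigma_0^{-1/2}Q\Sigma_0^{-1/2})^{1/2}$, and
\[
q(z)=\det\big((zI-\tilde B)(zI-\tilde B)^T+NN^T\big).
\]
This is a monic polynomial of degree $2m$. With $t=-1/z$, equation \eqref{EQN:Volume} becomes $\log q(z)=2\int\log(z-s)\,d\sigma(s)$ for large real $z$. Hence
\[
q'(z)=2q(z)\int\frac{d\sigma(s)}{z-s},
\]
first for large real $z$ and then, by analytic continuation, on $\C\setminus J$. So $q'/q$ has no poles off $J$, and all roots of $q$ are real. As $q\ge0$ on $\R$, we have $q=r^2$ for a polynomial $r$ of degree $m$ with only real roots.

By the Cauchy--Binet formula, $q$ is the sum of the squares of the $m\times m$ minors of $[\,zI-\tilde B\ \ N\,]$. Each minor is bounded in absolute value by $|r|$ on $\R$, and is therefore divisible by $r$. Consider the minor in which column $i$ of $zI-\tilde B$ is replaced by column $j$ of $N$. Its degree is less than $m$, so it vanishes. Its coefficient of $z^{m-1}$ is $\pm N_{ij}$. Thus $N=0$, and so $Z=0$.
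\end{proof}

\begin{lemma}\label{LEM:AffineMaps}
\begin{enumerate}
\item[(a)] Let $p\ne2$, and let $x\mapsto x+Bx+b$ be an optimal map from an absolutely continuous measure. Then $B$ is a multiple of the orthogonal projection onto $E=\R b+\ran B$.
\item[(b)] Let $P$ be an orthogonal projection, $a>0$, and $b\in\ran P$. Then $S(x)=x+(a-1)Px+b$ is an optimal map from every measure in $\W_p(\R^m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{LEM:Velocity}(b), $(|v|^2I+(p-2)vv^T)B$ is symmetric for $v=Bx+b$ and $x$ in a set of positive Lebesgue measure. This identity is polynomial and homogeneous in $v$, so it holds for all $v\in E$. Assume $E\neq\{0\}$, take a unit vector $v\in E$, and put $H=I+(p-2)vv^T$. If $n\perp E$, then $HBn=B^THn=B^Tn=0$, so $Bn=0$. If $u\in E$ is a unit vector orthogonal to $v$, symmetry of $HB$ gives $\ip{u}{Bv}=(p-1)\ip{v}{Bu}$. The same holds with $u$ and $v$ exchanged. Since $(p-1)^2\neq1$, we get $\ip u{Bv}=0$. So every nonzero vector of $E$ is an eigenvector of $B$.

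(b) For $a=1$, use that $W_p$ is at least the distance between the means. Otherwise $S(x)-x=(a-1)P(x-x_0)$ for some $x_0$. The function $f(x)=|P(x-x_0)|$ is $1$--Lipschitz, and $f\circ S=af$. Whenever $Y$ has the law of $S(X)$, we therefore have
\[
\|Y-X\|_{L^p}\ge\big|\|f(Y)\|_{L^p}-\|f(X)\|_{L^p}\big|=\|S(X)-X\|_{L^p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Affine}]
Suppose the family is recoverable, and fix $\eta\in\R^d$. Near $t=0$, the curve $t\mapsto\mu_{t\eta}$ is a geodesic. By Lemmas~\ref{LEM:Velocity} and~\ref{LEM:Roots}, it is given by optimal maps $\id+tv_\eta$, with $v_\eta(x)=B_\eta x+b_\eta$ and $\|v_\eta\|_{L^p(\mu_0)}=|\eta|$. The matrix $B_\eta$ is symmetric, by Lemma~\ref{LEM:Velocity}(b) if $p=2$ and by Lemma~\ref{LEM:AffineMaps}(a) otherwise.

We show that $v_\eta$ is linear in $\eta$. Take a cube in $\Theta$ centered at $0$. By Theorem~\ref{THM:Standard}(iii), the mean $\bar x_\theta$ and covariance $\Sigma_\theta$ of $\mu_\theta$ are polynomials of degree at most two along each segment of the cube. Interpolating in one coordinate at a time shows that they are polynomials on the cube. Their derivatives at $0$ in the direction $\eta$ are $B_\eta\bar x_0+b_\eta$ and $B_\eta\Sigma_0+\Sigma_0B_\eta$, so these expressions are linear in $\eta$. The map $B\mapsto B\Sigma_0+\Sigma_0B$ is injective because $\Sigma_0\succ0$. Hence $B_\eta$ and $b_\eta$ are linear in $\eta$.

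Now let $\theta\in\Theta$, and let $(X,Y)$ be an optimal pair for $(\mu_0,\mu_\theta)$. For small $\eps>0$,
\[
(1+\eps)|\theta|=W_p(\mu_{-\eps\theta},\mu_\theta)\le\|Y-X+\eps v_\theta(X)\|_{L^p}\le|\theta|+\eps|\theta|.
\]
Strict convexity of $L^p$ gives $Y=X+v_\theta(X)$. By Lemma~\ref{LEM:Velocity}(b), $I+B_\theta\succeq0$. This matrix is invertible because $\mu_\theta$ is absolutely continuous.

If $p=2$, the map $(\id+v_{\theta'})\circ(\id+v_\theta)^{-1}$ from $\mu_\theta$ to $\mu_{\theta'}$ has cost $|\theta-\theta'|^2$, so it is optimal. Its derivative $(I+B_{\theta'})(I+B_\theta)^{-1}$ is therefore symmetric. Thus the $B_\theta$ commute, which gives (a).

If $p\ne2$, Lemma~\ref{LEM:AffineMaps}(a) shows that the linear space $\{B_\eta:\eta\in\R^d\}$ consists of semidefinite matrices. The trace is injective on it, so its dimension is at most one. If it is zero, take $P=I$ and $\lambda=0$. Otherwise $B_\eta=\lambda(\eta)P$ with $\lambda\neq0$. The same lemma gives $b_\eta\in\ran P$ when $\lambda(\eta)\neq0$, and linearity gives it for all $\eta$. This is (b).

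Conversely, under (a) the map $(\id+v_{\theta'})\circ(\id+v_\theta)^{-1}$ is the gradient of a convex function. Under (b) it has the form in Lemma~\ref{LEM:AffineMaps}(b). In either case it is optimal, and $W_p(\mu_\theta,\mu_{\theta'})=\|v_{\theta-\theta'}\|_{L^p(\mu_0)}=|\theta-\theta'|$.
\end{proof}

In particular, the restriction to $p=2$ in the dilation theorem of \cite{HHK} is necessary for every such generator, whatever parametrization is used.

\begin{corollary}
Let $m\ge2$ and $p\neq2$, let $\mu_0$ be as in Theorem~\ref{THM:Affine}, and let $U\subset(0,\infty)^m$ be open and nonempty. The dilation manifold $\{\operatorname{diag}(\vartheta)_\#\mu_0:\vartheta\in U\}\subset\W_p(\R^m)$ has no isometric embedding in $\R^m$.
\end{corollary}

\begin{proof}
The diagonal of the covariance determines $\vartheta$ and ranges over an open subset of $\R^m$. By invariance of domain, an isometric embedding would have open image. Take any member of the manifold as base point, and let $\Sigma$ be its covariance. By Theorem~\ref{THM:Affine}(b), all covariances would lie on one polynomial curve $\lambda\mapsto(I+\lambda P)\Sigma(I+\lambda P)$. This is a contradiction.
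\end{proof}

\subsection{Rotation manifolds}

Let $p=2$ and $m\ge2$, and write $\mathcal M^{\rm rot}(\mu)=\{g_\#\mu:g\in\SO(m)\}$. We denote normalized Haar measure by $dg$.

\begin{theorem}\label{THM:Rotation}
Let $\mu\in\W_2(\R^m)$. Then $\mathcal M^{\rm rot}(\mu)$ is compatible if and only if $\mu$ is the image of a rotation invariant $\nu\in\W_2(\R^m)$ under a map $x\mapsto x+c(|x|)$, where $c$ is defined on $\mathcal I=\{|x|:x\in\supp\nu\}$ and
\begin{equation}\label{EQN:Gap}
|c(r)-c(s)|\le\sqrt{2(r^2+s^2)}-r-s\qquad(r,s\in\mathcal I).
\end{equation}
In that case, with $G=\int c(|x|)c(|x|)^T\,d\nu(x)$,
\begin{equation}\label{EQN:Frobenius}
W_2(g_\#\mu,g'_\#\mu)=\|(g-g')G^{1/2}\|_F .
\end{equation}
Thus Wassmap with embedding dimension $m^2$ recovers the matrices $gG^{1/2}$ up to rigid transformation.
\end{theorem}

The proof rests on two lemmas. The first shows that each particle moves on a circle under a planar rotation. Its Fourier argument is modeled on Hurwitz's proof of the isoperimetric inequality.

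\begin{lemma}\label{LEM:Fourier}
Let $X_g\sim g_\#\mu$, $g\in\SO(m)$, be pairwise optimal. Let $R_t$ rotate a two-dimensional subspace $\Pi$ by the angle $t$ and fix $\Pi^\perp$. For each $g$ there are random vectors $a\in\Pi$ and $b\in\R^m$ such that $X_{R_tg}=R_ta+b$ in $L^2$ for all $t$.
\end{lemma}

\begin{proof}
The map $g\mapsto X_g$ is continuous into $L^2$, since $\|X_g-X_{g'}\|=W_2(g_\#\mu,g'_\#\mu)$. Every $Y_t=R_{-t}X_{R_tg}$ has law $g_\#\mu$. So $R_{\tau+t}Y_{\tau+t+\delta}$ has the law of $X_{R_{\tau+t}g}$, and optimality shows that
\[
\Phi(t,\delta):=\frac1{2\pi}\int_0^{2\pi}\E\ip{Y_\tau}{R_tY_{\tau+t+\delta}}\,d\tau\le\Phi(t,0)\qquad\text{for all }t,\delta.
\]
Identify $\Pi$ with $\C$. Expand the components of $Y_t$ in $\Pi$ and $\Pi^\perp$ as $\sum_na_ne^{-int}$ and $\sum_nb_ne^{int}$. Put $\alpha_n=\E|a_n|^2$ and $\beta_n=\E|b_n|^2=\beta_{-n}$. By Parseval's identity,
\[
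\Phi(t,\delta)=\sum_{n\in\mathbb Z}\alpha_n\cos((n-1)t+n\delta)+\sum_{n\in\mathbb Z}\beta_n\cos(nt+n\delta),
\]
with absolute convergence. For $k\ge1$, average over $t$ against the nonnegative weight $1+\sin kt$. The result is
\[
\alpha_1\cos\delta+\beta_0-\tfrac12\big[\alpha_{k+1}\sin((k+1)\delta)+\alpha_{1-k}\sin((k-1)\delta)+2\beta_k\sin k\delta\big],
\]
and it is maximal at $\delta=0$. Its derivative there vanishes, so
\[
(k+1)\alpha_{k+1}+(k-1)\alpha_{1-k}+2k\beta_k=0.
\]
All three terms are nonnegative. Hence only $a_0$, $a_1$, and $b_0$ can be nonzero, and we take $a=a_0$ and $b=a_1+b_0$.
\end{proof}

The second lemma determines how far apart the centers of two spheres may lie.

\begin{lemma}\label{LEM:Spheres}
Let $\mathcal I\subset[0,\infty)$ and $c:\mathcal I\to\R^m$. The sets
\[
\Gamma_g=\{(x+c(|x|),\,x+gc(|x|)):|x|\in\mathcal I\}
\]
are cyclically monotone for all $g\in\SO(m)$ if and only if \eqref{EQN:Gap} holds.
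\end{lemma}

\begin{proof}
Let $S_r$ be the sphere of radius $r$ about $c(r)$, and put $w_r=(g-I)c(r)$. Then $\Gamma_g$ consists of the pairs $(y,y+w_r)$ with $y\in S_r$. Write the value of a candidate potential $\phi$ at such a pair as $\frac12|y|^2+\ip{w_r}y+\alpha_r(y)$. For $y\in S_r$ and $y'\in S_s$, the inequality in Theorem~\ref{THM:Standard}(ii) becomes
\[
D(y,y'):=\tfrac12|y-y'|^2+\ip{w_s-w_r}{y'}+\alpha_s(y')-\alpha_r(y)\ge0.
\]
When $r=s$, this says that $|\alpha_r(y)-\alpha_r(y')|\le\frac12|y-y'|^2$. As $m\geq2$, it holds exactly when $\alpha_r$ is constant on $S_r$. The remaining conditions are then
\[
\alpha_r-\alpha_s\le N(r,s):=\min_{y\in S_r,\,y'\in S_s}\big[\tfrac12|y-y'|^2+\ip{w_s-w_r}{y'}\big].
\]
Put $u=c(r)-c(s)$, $u'=gu$, and $\rho=|u|$. Substitute $y=c(r)+x$ and $y'=c(s)+x'$. With both minima taken over $|x|=r$ and $|x'|=s$,
\begin{align*}
N(r,s)+N(s,r)&=r^2+s^2+\ip u{u'}+\min\big[\ip ux-\ip{u'}{x'}-\ip x{x'}\big]\\
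&\qquad+\min\big[\ip{u'}x-\ip u{x'}-\ip x{x'}\big]\\
&\ge r^2+s^2-\rho^2-2(\rho r+\rho s+rs)\\
&=2(r^2+s^2)-(r+s+\rho)^2.
\end{align*}
Equality holds when $u'=-u$, which is the case for some $g\in\SO(m)$. Cyclical monotonicity requires $N(r,s)+N(s,r)\ge0$, so \eqref{EQN:Gap} is necessary.

Conversely, assume \eqref{EQN:Gap}. It implies
\begin{equation}\label{EQN:Quadratic}
|c(r)-c(s)|\le\frac{(r-s)^2}{2(r+s)}\le\frac{|r-s|}2\qquad(r\ne s),
\end{equation}
so the spheres are strictly nested. A cycle meets only finitely many of them, say those of radii $r_1<\dots<r_n$. By the computation above, we can choose the constants $\alpha_{r_j}$ successively so that $D\ge0$ in both directions between adjacent spheres.

We prove $D(y,y')\ge0$ for $y\in S_{r_i}$ and $y'\in S_{r_j}$ by induction on $|i-j|$. If $|i-j|\geq2$, the open segment from $y$ to $y'$ meets an intermediate sphere at a point $z$. Write $y'-z=\kappa(z-y)$ with $\kappa>0$, and let $y^*,z^*$ be the partners of $y,z$ in $\Gamma_g$. Since $D(y,y')$ is the increment of $\phi$ minus $\ip{y^*}{y'-y}$,
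\begin{align*}
D(y,y')&=D(y,z)+D(z,y')+\ip{z^*-y^*}{y'-z}\\
&=D(y,z)+D(z,y')+\kappa\big(D(y,z)+D(z,y)\big)\ge0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Rotation}]
Suppose $\mu$ has the stated form, and let $X\sim\nu$. Then $X_g=X+gc(|X|)$ has law $g_\#\mu$. The pair $(g^{-1}X_g,g^{-1}X_{g'})$ takes values in $\Gamma_{g^{-1}g'}$. By Lemma~\ref{LEM:Spheres}, $(X_g,X_{g'})$ is optimal, and its cost gives \eqref{EQN:Frobenius}.

Conversely, let $X_g\sim g_\#\mu$ be pairwise optimal.

\emph{Step 1: the $X_g$ span a finite-dimensional space.} Every $g$ is a product $R^1_{t_1}\cdots R^n_{t_n}$ of rotations in a fixed list of coordinate planes. If all angles but one are fixed, this product has the form $(hR_th^{-1})h'$. By Lemma~\ref{LEM:Fourier}, $X_g$ is a trigonometric polynomial of degree at most one in each angle separately. Interpolation in each angle shows that the span has dimension at most $3^n$.

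\emph{Step 2: an invariant center.} Put $\bar X=\int X_g\,dg$ and $\theta(g)=X_g-\bar X$. Identify the span of the $\theta(g)$ isometrically with $\R^d$. If $d=0$, then $\mu$ is invariant and we take $c=0$. Otherwise $0$ is interior to the convex hull of the $\theta(g)$. Indeed, a linear functional that is nonnegative on them has Haar mean zero, so it vanishes on all of them by continuity.

The distance $\|X_g-X_{g'}\|$ depends only on $g^{-1}g'$. Therefore
\[
|\theta(g)|^2=\int\|X_g-X_h\|^2\,dh-\frac12\iint\|X_h-X_{h'}\|^2\,dh\,dh'
\]
is a constant $\varrho^2$. Let $h$ be an independent Haar distributed rotation, and let $\nu$ be the law of $h\bar X$. Then $\nu$ is rotation invariant. The coupling $(h\bar X,hX_{h^{-1}g})$ shows that $W_2(\nu,g_\#\mu)\le\varrho$.

Lemma~\ref{LEM:Center} now provides unique optimal maps $T_g$ from $\nu$ to $g_\#\mu$. They are Lipschitz on $K=\supp\nu$, affine in $\theta(g)$, and satisfy \eqref{EQN:M}. Let $T$ be the one corresponding to the identity rotation. Uniqueness and $\int\theta(g)\,dg=0$ give
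\begin{equation}\label{EQN:Equivariant}
T_g(x)=gT(g^{-1}x),\qquad\int T_g(x)\,dg=x\qquad(x\in K).
\end{equation}

\emph{Step 3: $T$ translates each sphere.} Apply Lemma~\ref{LEM:Fourier} to the random vectors $T_g$ on $(K,\nu)$. For each plane $\Pi$ we obtain
\begin{equation}\label{EQN:Circles}
R_tT(R_{-t}x)=R_ta(x)+b(x),\qquad a(x)\in\Pi.
\end{equation}
The values $t=0,\pi$ show that $a$ and $b$ have continuous representatives, so this holds for all $x\in K$ and all $t$.

If $m=2$, averaging over $t$ gives $b(x)=x$ by \eqref{EQN:Equivariant}. Then $T(R_{-t}x)-R_{-t}x=a(x)$, so $T-\id$ is constant on circles about the origin.

If $m\ge3$, take distinct $x,y\in K$ with $|x|=|y|=r$. For every plane $\Pi$ containing $x-y$, some rotation of $\Pi$ takes $x$ to $y$. Projecting \eqref{EQN:Circles} onto $\Pi^\perp$ shows that $T(x)-T(y)\in\Pi$. These planes intersect in a line, so $T(x)-T(y)=\lambda(x,y)(x-y)$ for a scalar $\lambda(x,y)$. Three distinct points of a sphere are never collinear, so $\lambda$ takes the same value on the three sides of any inscribed triangle. Hence $T(x)=\lambda x+c(r)$ on the sphere, and \eqref{EQN:Equivariant} gives $\lambda=1$.

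In both cases $T_g(x)=x+gc(|x|)$. Condition \eqref{EQN:M} and Lemma~\ref{LEM:Spheres} yield \eqref{EQN:Gap}.
\end{proof}

The LOT distance between two measures is the $L^2(\sigma)$ distance between optimal maps to them from a reference measure $\sigma$. Call LOT \emph{exact} on a family if this distance equals $W_2$ for all pairs.

\begin{corollary}\label{COR:Connected}
Let $\mu\in\W_2(\R^m)$ have connected support. The following are equivalent:
\begin{enumerate}
\item[(i)] $\mathcal M^{\rm rot}(\mu)$ is contained in a recoverable family with open parameter set;
\item[(ii)] LOT is exact on $\mathcal M^{\rm rot}(\mu)$ for some reference measure;
\item[(iii)] $\mathcal M^{\rm rot}(\mu)$ is compatible;
\item[(iv)] $\mu$ is invariant under rotations about its mean.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (iv), the rotated copies of $\mu$ are translates of $\mu$, which gives (i) and (ii). Each of these implies (iii), by Theorem~\ref{THM:General} and by definition, respectively. Assume (iii), and take $\nu$ and $c$ from Theorem~\ref{THM:Rotation}. By \eqref{EQN:Quadratic}, $x\mapsto x+c(|x|)$ is bi-Lipschitz from $\supp\nu$ onto $\supp\mu$. So $\mathcal I$ is an interval. By \eqref{EQN:Quadratic} again, $c$ is continuous and has derivative zero in the interior of $\mathcal I$. Thus $c$ is constant, which is (iv).
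\end{proof}

\section{Discrete Wassmap: Transfer from a Single Generator}\label{SEC:Discrete}

The transfer theorem of \cite{HHK} extends a distance formula to discrete measures provided that it is known for all absolutely continuous generators. For the optimal maps of a recoverable family, one generator is enough.

\begin{corollary}\label{COR:Transfer}
Let $\{\mu_\theta\}$ be a recoverable family as in Theorem~\ref{THM:General}, with maps $T_\theta$. Let $\sigma\in\W_2(\R^m)$ be any measure supported in $\supp\mu_0$, and put $G_{ij}=\int\ip{v_i}{v_j}\,d\sigma$. Then
\[
W_2(T_{\theta\#}\sigma,T_{\theta'\#}\sigma)=|G^{1/2}(\theta-\theta')|\qquad(\theta,\theta'\in\conv\Theta).
\]
\end{corollary}

\begin{proof}
Condition \eqref{EQN:M} holds on $\conv\Theta$ and passes to subsets of $K$. So $(T_\theta,T_{\theta'})_\#\sigma$ is optimal.
\end{proof}

\begin{remark}
Absolute continuity cannot be omitted from Theorem~\ref{THM:Affine}. If $K$ is finite, arbitrary fields satisfy \eqref{EQN:M} for small $\theta$, because each $T_\theta x$ is closer to $T_{\theta'}x$ than to any other point of $T_{\theta'}K$. Small shears of a finite point cloud are therefore recoverable. If the cloud affinely spans $\R^m$, the uniqueness in Theorem~\ref{THM:General} shows that they are not of the form in Theorem~\ref{THM:Affine}(a).
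\end{remark}

\section{Examples}\label{SEC:Examples}

\subsection{A manifold of nonlinear deformations}

Fix a positive definite matrix $D$. For $\lambda\ge0$, put $\psi_\lambda(x)=(1+\ip x{(\lambda I+D)^{-1}x})^{1/2}$. The Sherman--Morrison formula gives
\[
\nabla^2\psi_\lambda(x)=\psi_\lambda(x)^{-1}(\lambda I+D+xx^T)^{-1}.
\]
These Hessians are bounded and positive definite, and they commute. When $D$ has distinct eigenvalues, their common eigenframe is that of Jacobi's elliptic coordinates. By Theorem~\ref{THM:Explicit}(a), the diffeomorphisms $\id+\sum_i\theta_i\nabla\psi_{\lambda_i}$ satisfy \eqref{EQN:M} on $\Theta=(-\eps,\infty)^d$ for small $\eps$. For every generator in $\W_2(\R^m)$, Wassmap thus recovers $G^{1/2}\theta$, with $G$ as in Corollary~\ref{COR:Transfer}.

\subsection{Translation and dilation manifold}

Translations and isotropic dilations are separately recoverable for every $p$. Their composition is recoverable for every generator when $p=2$, but for most $p$ it singles out one Student distribution.

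\begin{proposition}
Let $p\in(1,\infty)$ not be an even integer, and let $\mu_0\in\W_p(\R^m)$ not be a point mass. Let $U\subset(0,\infty)\times\R^m$ be open and nonempty. The images of $\mu_0$ under $x\mapsto ax+b$, $(a,b)\in U$, embed isometrically in a Euclidean space if and only if $\mu_0$ has density proportional to $(s^2+|x-x_0|^2)^{-m-p/2}$ for some $s>0$ and $x_0\in\R^m$.
\end{proposition}

This density is the extremal of the reversed Hardy--Littlewood--Sobolev inequality \cite{DZ}. The conformal identity below and the uniqueness of $p$-th power potentials (see \cite{GK}) are classical.

\begin{proof}
Let $X\sim\mu_0$. By Lemma~\ref{LEM:AffineMaps}(b), the metric induced on $U$ is that of the norm $\|aX+b\|_{L^p}$. An isometry from a ball of a normed space into a Euclidean space preserves midpoints, so it is affine. An embedding therefore exists exactly when this norm is Euclidean. Since the norm equals $|b|$ when $a=0$, this means that, for some $s>0$ and $x_0$,
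\begin{equation}\label{EQN:Potential}
\int|x-y|^p\,d\mu_0(x)=(s^2+|y-x_0|^2)^{p/2}\qquad(y\in\R^m).
\end{equation}
Normalize $s=1$ and $x_0=0$. Under stereographic projection, chordal distance on the sphere becomes $2|x-y|(1+|x|^2)^{-1/2}(1+|y|^2)^{-1/2}$, and surface measure becomes a multiple of $(1+|x|^2)^{-m}dx$. The mean $p$-th power of the chordal distance to a point does not depend on that point. This proves \eqref{EQN:Potential} for the stated density up to a constant factor, and letting $|y|\to\infty$ shows that the factor is $1$.

Let $\sigma$ be the difference of two solutions of \eqref{EQN:Potential}. Since $p$ is not even, the Fourier transform of $|x|^p$ is a nonzero multiple of $|\xi|^{-m-p}$ away from $0$. Every $f$ with $\hat f\in C_c^\infty(\R^m\setminus\{0\})$ is thus the convolution of $|x|^p$ with a Schwartz function. By Fubini's theorem, $\int f\,d\sigma=0$. So the continuous function $\hat\sigma$ vanishes, and $\sigma=0$.
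\end{proof}

\subsection{Recovering rotation matrices}

Let $\nu$ have a smooth radial density with mass $1/m$ on each shell $2j-1\le|x|\le2j$, $j=1,\dots,m$. Put $c=\eps e_j$ on the $j$-th shell. For small $\eps>0$, condition \eqref{EQN:Gap} holds and $G=\eps^2I/m$. The resulting measure $\mu$ has a smooth, compactly supported density, and
\[
W_2(g_\#\mu,g'_\#\mu)=\frac{\eps}{\sqrt m}\,\|g-g'\|_F\qquad(g,g'\in\SO(m)).
\]
So Wassmap recovers the full rotation group from this image, up to a global scale and a rigid transformation.

\subsection{An exact circle that is not compatible}

Identify $\R^2$ with $\C$. For $|a|<1$, let $\mu_a$ be the Poisson measure on the unit circle, with density $(1-|a|^2)/|z-a|^2$ with respect to normalized arc length. Rotation by $t$ takes $\mu_a$ to $\mu_{e^{it}a}$.

\begin{theorem}\label{THM:Poisson}
Let $0<\rho\le1/5$. Whenever $|a|=|b|=\rho$,
\[
W_2(\mu_a,\mu_b)=\sqrt{\frac2{1+\rho^2}}\;|a-b|.
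\]
Thus $\mathcal M^{\rm rot}(\mu_a)$ is isometric to a round circle in $\R^2$. It is not compatible, and LOT is not exact on it for any reference measure.
\end{theorem}

\begin{proof}
Put $w=(b-a)/(1+\rho^2)$ and $F(z)=(z+w)/(1+\bar wz)$. Since $ab\bar w=-\rho^2w$, we have $F(a)=b$. Conformal invariance of harmonic measure gives $F_\#\mu_a=\mu_b$. Also $|w|\le2/5$, so $2|w|^2\le(1-|w|)^2$.

On the unit circle, $F(z)=w+(1-|w|^2)(z+w)/|z+w|^2$. We apply Theorem~\ref{THM:Standard}(ii) with the potential $\phi(z)=\ip wz+(1-|w|^2)\log|z+w|$. For $z,z'$ on the circle, put $u=z+w$, $u'=z'+w$, and $s=|u'|^2/|u|^2$. The inequality $\phi(z')\ge\phi(z)+\ip{F(z)}{z'-z}$ is equivalent to
\[
s-1-\log s\le|z-z'|^2/|u|^2.
\]
Since $|u'|^2-|u|^2=2\ip w{z'-z}$, we indeed have
\[
s-1-\log s\le\frac{(s-1)^2}{2\min\{1,s\}}\le\frac{2|w|^2}{\min\{|u|^2,|u'|^2\}}\cdot\frac{|z-z'|^2}{|u|^2}\le\frac{|z-z'|^2}{|u|^2}.
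\]
Hence $F$ is optimal, and $W_2(\mu_a,\mu_b)^2=2-2\operatorname{Re}\int F(z)\bar z\,d\mu_a$.

On the circle, $F(z)\bar z=w\bar z+(1-|w|^2)/(1+\bar wz)$. The right-hand side is harmonic in the disc, so the integral is its value at $a$, namely $w\bar a+(b-w)\bar a/\rho^2$. We have
\[
\operatorname{Re}(b\bar a)=\rho^2-\frac{|a-b|^2}2,\qquad\operatorname{Re}(w\bar a)=-\frac{|a-b|^2}{2(1+\rho^2)}.
\]
So the real part of the integral is $1-|a-b|^2/(1+\rho^2)$, which proves the formula. Finally, $\mu_a$ has connected support and is not invariant under rotations about its mean $a$. The last two assertions follow from Corollary~\ref{COR:Connected}.
\end{proof}

\section{Conclusion and Open Questions}\label{SEC:Conclusion}

For $p=2$, exact recovery of a parameter set that surrounds one of its points forces an affine family of pairwise optimal Lipschitz deformations. Among affine images of a density of finite variance, with open parameter set, translations and dilations generate all recoverable manifolds for every $p\in(1,\infty)$. Rotated copies are compatible only for the nested spheres of Theorem~\ref{THM:Rotation}.

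Several cases are not settled here. We have no analogue of Theorem~\ref{THM:General} for nonaffine families when $p\ne2$, and we have not treated $p=1$. Theorem~\ref{THM:Poisson} shows that recoverable rotation manifolds exist outside the compatible class, but we have not classified them. In particular, we do not know whether an absolutely continuous measure with connected support can generate one.

\end{document}
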